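# Kernelized Reinforcement Learning with Domain Scaling: Phase Transitions in the Covering Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic value iteration with kernel ridge regression is analyzed through the covering number of a class of value functions that contains every possible exploration bonus. For kernels whose eigenvalues decay as $m^{-p}$ and scale as $\rho^\alpha$ on cubes of side $\rho$, Vakili and Olkhovskaya (2023) bound its logarithm by roughly $(\rho^{\alpha/2}/\epsilon)^{4/(p-1)}$. We determine the best possible exponent for every $p$, $\alpha$ and dimension $d$. The known exponent is optimal at $\alpha=0$. For every $\alpha>0$ it drops to at most $\max\{2/(p-1),4/p\}$, with further transitions at $p=2$ and $\alpha=d(p-1)/2$. The exponent $4/p$ is attained by the additive Matérn kernel, whose observation points can be arranged to simulate linear circuits. We also show that $p=2$ is the threshold for a uniform confidence interval to have a width governed by the information gain of its own inputs. Above this threshold, kernel optimistic value iteration satisfies the regret bound known for GP-UCB in bandits.

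## 1 Introduction

Reinforcement learning (RL) over large state-action spaces relies on function approximation, and a basic method is optimistic least-squares value iteration. This method regresses on a value function computed from the same data. Its confidence intervals are therefore made uniform over all value functions that it might produce. With $D$ features, linear functions have log covering number $\tilde O(D)$, but the exploration bonuses are indexed by matrices and cost $\tilde O(D^2)$ (Jin et al., 2020).

Yang et al. (2020) extended this analysis to kernels with the KOVI policy. Their regret bound involves two complexity terms, the maximum information gain and the covering number $\mathcal N$ of the optimistic value functions. The first is well understood (Vakili et al., 2021). For the second, Vakili and Olkhovskaya (2023) considered kernels with eigendecay $m^{-p}$ whose spectrum scales as $\rho^\alpha$ on a cube of side $\rho$. For predictors of norm at most $R$ and bonus multipliers at most $B$, their Lemma 3 gives

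$$
\log\mathcal N=\tilde O\Big(\big(R\rho^{\alpha/2}/\epsilon\big)^{\frac{2}{p-1}}+\big(B\rho^{\alpha/2}/\epsilon\big)^{\frac{4}{p-1}}\Big).\tag{1}
$$

This bound determines their confidence interval, and its exponents remain in use (Pavlovic et al., 2026). The second term is the analogue of $D^2$. In (1), domain scaling changes only the prefactor. We show that it also changes the exponent.

**Special case of finite dimensions.** Andoni et al. (2016) showed that approximating a positive semidefinite quadratic form on all of $\mathbb R^D$ takes $\Omega(D^2)$ bits. For polynomially many fixed queries, $\tilde O(D/\epsilon^2)$ bits suffice. This is the closest earlier result to ours. A kernel, however, has features at infinitely many scales, its queries are constrained by the domain, and its quadratic forms must be generated by observations.

**Main contribution.** We prove that the best exponent that can replace $4/(p-1)$ in (1) is the following number $\kappa$. It suffices to consider $0\le\alpha\le d(p-1)$.

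| Regime | Exponent $\kappa$ | Example |
|---|---|---|
| $\alpha=0$ | $\dfrac4{p-1}$ | a kernel with bounded eigenfeatures |
| $\alpha>0,\ p\le2$ | $\dfrac2{p-1}$ | Matérn, $\nu\le d/2$ |
| $p>2,\ 0<\alpha\le\frac{d(p-1)}2$ | $\dfrac4p$ | additive Matérn, $d\ge3$ |
| $p>2,\ \alpha\ge\frac{d(p-1)}2$ | $\dfrac{2}{1+\frac{(p-2)\alpha}{d(p-1)}}$ | Matérn, at $\alpha=d(p-1)$ |

Theorem 1 gives the upper bound. Theorem 2 gives a matching kernel for every $(p,\alpha,d)$, using polynomially many observations. In particular, eigendecay does not determine the covering number. For $d\ge3$, isotropic and additive Matérn kernels with the same $p>2$ have the different exponents $2/(p-1)$ and $4/p$.

For $\alpha>0$, we have $\kappa<2$ exactly when $p>2$. Theorem 3 shows that this threshold belongs to uniform confidence intervals themselves, whatever their proof. Corollary 1 deduces regret $\tilde O(H^2T^{(p+3)/(2p+2)})$ for KOVI when $p>2$. This is the exponent that Whitehouse et al. (2023) proved for GP-UCB in bandits.

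**Other related work.** The use of small domains comes from Janz et al. (2020). Maran et al. (2024, Appendix F) identified a gap in the regret proof of Vakili and Olkhovskaya, which covers next-step values on a single cell. We do not use that proof. Hu and Simchi-Levi (2026) determined the minimax regret for Sobolev kernels with a different policy. Their rate is better than Corollary 1 for those kernels, while the corollary concerns KOVI and a wider class.

Our upper bound follows Zhang (2002) in turning a mistake bound into a cover. It uses matrix multiplicative weights (Tsuda et al., 2005; Aaronson et al., 2018) and barycentric spanners (Awerbuch and Kleinberg, 2008). Additive kernels are standard in high-dimensional modeling (Duvenaud et al., 2011; Kandasamy et al., 2015). Encoding a linear system by sparse equations is a familiar device (see, e.g., Kyng and Zhang, 2017), and chaining is due to Dudley (1967).

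## 2 Preliminaries and Problem Formulation

Positive constants $c,C$ may change from line to line. The notation $\tilde O$ hides logarithmic factors.

### 2.1 Episodic Markov Decision Processes

The state and action spaces are compact, with $\mathcal S\times\mathcal A\subset[0,1]^d$. An episode has $H$ steps, with deterministic rewards $r_h\in[0,1]$ and transition distributions $P_h$. We write $[P_hV](z)=\mathbb E_{s'\sim P_h(\cdot|z)}V(s')$. For arbitrary initial states $s_1^t$, the regret of policies $\pi^1,\dots,\pi^T$ is
$$\mathcal R(T)=\sum_{t\le T}\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

### 2.2 Kernel Ridge Regression

Let $k(z,z')=\langle\psi(z),\psi(z')\rangle$ be a continuous kernel on $[0,1]^d$ with $k(z,z)\le1$. An element $f$ of the feature space $\mathcal H$ defines the function $f(z)=\langle f,\psi(z)\rangle$.

A *design* $Z=(z_1,\dots,z_t)$ is a list of points, possibly with repetitions. For $\lambda>0$, put $\Lambda_Z=I+\lambda^{-2}\sum_i\psi(z_i)\otimes\psi(z_i)$. The predictor from responses $Y_i$ is $\lambda^{-2}\Lambda_Z^{-1}\sum_iY_i\psi(z_i)$. Its uncertainty $b_Z$ is given by

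$$
b_Z(z)^2=\langle\psi(z),\Lambda_Z^{-1}\psi(z)\rangle=\min_{w\in\mathbb R^t}\Big\{\Big\|\psi(z)-\sum_iw_i\psi(z_i)\Big\|^2+\lambda^2\|w\|^2\Big\}.\tag{2}
$$

The maximum information gain $\Gamma(T;\mathcal Z)$ is the supremum of $\frac12\log\det\Lambda_Z$ over designs of $T$ points in $\mathcal Z$.

On a cube $\mathcal Z$, let $\mathbf b_T=\{b_Z:Z\subset\mathcal Z,\ |Z|\le T\}$. The optimistic class $\mathcal Q_h(R,B)$ consists of the functions $f+\beta b$ truncated to $[0,H-h+1]$, where $\|f\|\le R$, $0\le\beta\le B$ and $b\in\mathbf b_T$. Thus $\mathbf b_T\subset\mathcal Q_h(0,1)$ for $h\le H$.

We write $\mathcal N(\epsilon,\mathcal F)$ for the number of supremum-norm balls of radius $\epsilon$ needed to cover $\mathcal F$. Requiring the centers to lie in $\mathcal F$ costs a factor of two in the radius.

### 2.3 Technical Assumptions

Let $D(\mathcal Z,\eta)$ be the least dimension of a subspace that lies within distance $\eta$ of every $\psi(z)$, $z\in\mathcal Z$.

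**Definition 1 (Polynomial Decay with Domain Scaling).** Let $p>1$ and $\alpha\ge0$. The kernel has $(p,\alpha)$-decay if there is a constant $C_0$ such that, for every axis-parallel cube $\mathcal Z\subset[0,1]^d$ of side $\rho$ and every $\eta>0$,

$$
D(\mathcal Z,\eta)\le C_0\Big(1+\big(\rho^\alpha/\eta^2\big)^{\frac1{p-1}}\Big).\tag{3}
$$

Vakili and Olkhovskaya state their assumption in terms of Mercer eigenpairs. They use it through a bound on the tail of the Mercer series, which gives (3) with their $\tilde p$ in place of $p$. We have added the term $1$, because without it, letting $\rho\to0$ forces $k\equiv0$ whenever $\alpha>0$. Conversely, (3) implies that the Mercer eigenvalues are $O(m^{-p})$.

If $\alpha>d(p-1)$, subdividing into cubes of side at most $\eta^{2/\alpha}$ gives (3) with the larger value $p=1+\alpha/d$. We therefore assume $\alpha\le d(p-1)$.

The Matérn kernel of smoothness $\nu$ has $(1+2\nu/d,\,2\nu)$-decay. The additive kernel $\frac1d\sum_ik_\nu(z_i,z_i')$, where $k_\nu$ is the univariate Matérn kernel, has $(1+2\nu,\,2\nu)$-decay. A Hölder continuous kernel with $(p,0)$-decay has $(p',\alpha)$-decay for every $p'\in(1,p)$ and some $\alpha>0$. Appendix A verifies these facts.

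The next assumption is needed only in Section 4.2.

**Assumption 1.** For every $h$ and every measurable $V:\mathcal S\to[0,H]$, the function $r_h+[P_hV]$ is represented by an element of $\mathcal H$ of norm at most $CH$.

## 3 Designs That Encode Subspaces

Each of our main lower bounds makes the observations impose one of $e^{cm^2}$ linear systems on $m$ variables. The system is then read off from the uncertainty at fixed test points.

### 3.1 Realizing a Linear System

Let $\mathcal H_Z=\{f:f|_Z=0\}$. The noise-free uncertainty is
$$b_Z^\circ(z)=\operatorname{dist}\big(\psi(z),\operatorname{span}\psi(Z)\big)=\sup\{f(z):f\in\mathcal H_Z,\ \|f\|\le1\}.$$

Call $Z$ *$K$-stable* if every $\zeta\in\mathbb R^Z$ equals $f|_Z$ for some $f$ with $\|f\|\le K\|\zeta\|$. By duality, this gives $\|\sum_iw_i\psi(z_i)\|\ge\|w\|/K$. The projection of $\psi(z)$ onto $\operatorname{span}\psi(Z)$ therefore has coefficient norm at most $K$. If $nZ$ repeats each point $n$ times, (2) gives

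$$
b_Z^\circ\le b_{nZ}\le b_Z^\circ+\lambda K/\sqrt n.\tag{4}
$$

For a matrix $\Xi$, let $P_\Xi$ be the orthogonal projection onto its null space.

**Lemma 1 (Packing).** For every $m\ge m_0$, there is a family $\mathcal X_m$ of at least $e^{cm^2}$ matrices in $\{\pm1\}^{m'\times m}$, where $m'\le m/8$, with the following properties. Their $m'$ singular values lie in $[\sqrt m/2,2\sqrt m]$. Distinct members satisfy $\operatorname{tr}(P_\Xi(I-P_{\Xi'}))\ge cm$.

**Definition 2 (Realization).** Fix a bounded linear map $u:\mathcal H\to\mathbb R^m$ and test points $z_{ij}$, $i,j\le m$. A design $Z$ realizes $\Xi$ at scale $y$ if the following hold.

1. Every $f\in\mathcal H_Z$ satisfies $\Xi u(f)=0$ and $\|u(f)\|_\infty\le Cy\|f\|$.
2. Every $w\in\ker\Xi$ equals $u(f)$ for some $f\in\mathcal H_Z$ with $\|f\|\le C\|w\|/y$.
3. Every $f\in\mathcal H_Z$ satisfies $f(z_{ii})=u_i(f)$, and $f(z_{ij})=u_i(f)-u_j(f)$ for $i\ne j$.

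**Lemma 2 (Separation).** If $Z$ and $Z'$ realize distinct members of $\mathcal X_m$ at scale $y$, then $\|b_Z^\circ-b_{Z'}^\circ\|_\infty\ge cy/\sqrt m$.

### 3.2 Linear Circuits in an Additive Kernel

Consider the additive Matérn kernel with $d\ge3$, and set all coordinates after the third to zero. Each function in its space has the form
$$f(t_1,t_2,t_3)=f(0)+f_1(t_1)+f_2(t_2)+f_3(t_3),\qquad f_i(0)=0.$$

Put the origin in the design, so that $f(0)=0$ on $\mathcal H_Z$. Then add distinct *nodes* $t\in(0,1]$ one at a time. In the table, $s$ and $s'$ are earlier nodes or $0$.

| Type of node $t$ | Points added to $Z$ | Equivalent constraints on $\mathcal H_Z$ |
|---|---|---|
| zero | $(t,0,0)$ | $f_1(t)=0$ |
| input | $(t,t,0)$ | $f_2(t)=-f_1(t)$ |
| halving | $(s,t,t),(t,t,0),(t,0,t)$ | $f_1(t)=\frac12f_1(s)$, $\ f_2(t)=f_3(t)=-f_1(t)$ |
| subtraction | $(s',t,0),(s,t,t),(t,0,t)$ | $f_1(t)=f_1(s)-f_1(s')$, $\ f_2(t)=-f_1(s')$, $\ f_3(t)=-f_1(t)$ |

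Computing $\Xi u$ takes about $m^2$ nodes. These must be closely spaced, so large values at them would be expensive in norm. We therefore halve each input $O(\log m)$ times before computing. This preserves the equation $\Xi u=0$ and makes the subtraction nodes negligible in norm. Appendix D.1 gives the details.

## 4 Main Results and Analysis

Put
$$\mu=\frac{p-1}2,\qquad\theta=\max\Big\{\frac12,\frac{\alpha}{d(p-1)}\Big\}.$$
The exponent in the introduction is $\kappa=2/\mu$ for $\alpha=0$. For $\alpha>0$, it is $\kappa=1/\mu$ when $p\le2$, and $\kappa=2/(1+(p-2)\theta)$ when $p>2$. In all cases, $\kappa\ge1/\mu$. Proofs are in the appendices.

### 4.1 Covering Number of the Optimistic Class

**Theorem 1 (Upper Bound).** Suppose $k$ has $(p,\alpha)$-decay. On every cube of side $\rho$, for all $T,\lambda,R,B$ and $\epsilon>0$,
$$
\log\mathcal N(\epsilon,\mathcal Q_h(R,B))\le C\Big(1+\big(R\rho^{\alpha/2}/\epsilon\big)^{\frac2{p-1}}+\big(B\rho^{\alpha/2}/\epsilon\big)^{\kappa}\Big)\log^4\Big(2+\frac{R+B}\epsilon\Big).
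$$
The constant depends only on $C_0,p,\alpha,d$.

The proof splits each feature into a main part and a small remainder. It records the quadratic form accurately on the main parts, either globally or cell by cell. The choice between these two options causes the transition in $\alpha$. The remainder is handled by a mistake bound, whose dominant scale changes at $p=2$.

**Theorem 2 (Lower Bound).** Fix $\lambda>0$ and $\mathcal Z=[0,1]^d$. For each kernel below, there is a constant $C$ such that, for all sufficiently small $\epsilon$ and all $T\ge\epsilon^{-C}$,
$$\log\mathcal N(\epsilon,\mathbf b_T)\ge\epsilon^{-\kappa}\big/\log^C(1/\epsilon).$$

- (a) The additive Matérn kernel with $d\ge3$ and $\nu\ge1/2$, for which $\kappa=4/(2\nu+1)$.
- (b) For every $p>1$ and $0<\alpha\le d(p-1)$, an explicit kernel with $(p,\alpha)$-decay.
- (c) For every $p>1$, an explicit kernel with Mercer eigenvalues $\Theta(m^{-p})$ and uniformly bounded eigenfeatures, with $\alpha=0$ and $\kappa=4/(p-1)$.
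- (d) The isotropic Matérn kernel, for which $\kappa=d/\nu$.

Like (1), Theorem 1 is uniform in $T$. By Theorem 2, its exponent $\kappa$ cannot be reduced even if factors polylogarithmic in $T$ are allowed.

### 4.2 Confidence Intervals and Regret

Fix a step $h$ and $T\ge2$. Inputs $z_1,\dots,z_T$ are chosen adaptively in a set $\mathcal Z'$, and $s_i'\sim P_h(\cdot|z_i)$ given the past. Let $\widehat Q_V^t$ and $b^t$ be the predictor and uncertainty from the responses $r_h(z_i)+V(s_i')$, $i\le t$.

Next states may lie anywhere. We therefore define
$$\mathcal V(B)=\{\max_aQ(\cdot,a):Q\in\mathcal Q_{h+1}(B,B)\}$$
using the class on the whole cube $[0,1]^d$. Call $B>0$ *admissible* if, with probability at least $1-\delta$,

$$
\big|r_h(z)+[P_hV](z)-\widehat Q_V^t(z)\big|\le B\,b^t(z)\quad\text{for all }t\le T,\ z,\text{ and }V\in\mathcal V(B).\tag{5}
$$

The multiplier appears both in the width and in the class, as it does in Theorem 1 of Vakili and Olkhovskaya.

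**Theorem 3 (Threshold for Uniform Confidence Intervals).** Let $\gamma=\Gamma(T;\mathcal Z')$ and $\delta\in(0,1)$.

- (a) Suppose Assumption 1 holds, $\lambda\ge1$, and $k$ has $(p,\alpha)$-decay with $p>2$ and $\alpha>0$. For a sufficiently large constant $C$,
$$B=CH\Big(1+\sqrt\gamma/\lambda+\log^{4/(2-\kappa)}(2T/\delta)\Big)$$
is admissible. On the same event, $\|\widehat Q_V^t\|\le B$ for all $t$ and $V\in\mathcal V(B)$.
- (b) Fix $\lambda>0$ and a Matérn kernel with $p=1+2\nu/d<2$. There is an instance satisfying Assumption 1 with $\gamma=O(\log T)$ in which, for large $T$, every admissible $B$ is at least $cT^{1/(2p)}$.

The bound in (b) has the order of the square root of the information gain of the whole cube, up to logarithms. Below the threshold, confining the inputs to a small cell does not remove this factor.

KOVI computes $\widehat Q_h^t$ and $b_h^t$ from all earlier episodes, with continuation value $V_{h+1}^t$. It truncates $\widehat Q_h^t+Bb_h^t$ to $[0,H-h+1]$ to obtain $Q_h^t$, sets $V_h^t=\max_aQ_h^t(\cdot,a)$, and acts greedily.

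**Corollary 1 (Regret of KOVI).** Under the conditions of Theorem 3(a), choose $B$ as there, with $\mathcal Z'=[0,1]^d$ and failure probability $\delta/(2H)$. With probability at least $1-\delta$,
$$
\mathcal R(T)=\tilde O\big(H^2T^{\frac12+\frac1p}\big)\ \text{ if }\lambda=1,\qquad
\mathcal R(T)=\tilde O\big(H^2T^{\frac{p+3}{2p+2}}\big)\ \text{ if }\lambda^2=T^{\frac1{p+1}}.
$$

## 5 Conclusion

We determined the optimal exponent in the covering bound of Vakili and Olkhovskaya (2023) over the whole range of its parameters, and located the threshold for the associated uniform confidence intervals. Our lower bounds concern these two objects and are not lower bounds on regret. Theorem 3(a) also does not establish the claimed regret of their partitioning policy, whose value functions are assembled from many cells and need not lie in $\mathcal V(B)$. The covering number when $T$ is a small power of $1/\epsilon$ is left open, as is the additive kernel in dimension two.

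## Appendix A. Matérn and Hölder Kernels

The Matérn space on $[0,1]^d$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}$. We use two standard facts.

**(M1)** Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. If the points $t_i$ are $r$-separated and $r\le1$, then
$$\Big\|\sum_iw_i\chi\big((\cdot-t_i)/r\big)\Big\|\le Cr^{-\nu}\|w\|.$$
The supports are disjoint, so the $H^n$ norm is at most $Cr^{d/2-n}\|w\|$ for integers $n\ge0$. Interpolation gives the claim.

**(M2)** If $r$ is sufficiently small and every point of the cube is within $r$ of a zero of $f$, then $\|f\|_\infty\le Cr^\nu\|f\|$ (Wendland, 2005, Chapter 11).

To verify Definition 1, use the features $e^{i\langle\omega,z\rangle}$ in $L^2(S(\omega)\,d\omega)$, viewed as a real Hilbert space. The spectral density satisfies $S(\omega)\le C(1+|\omega|)^{-2\nu-d}$. Take a cube of side $r$ with corner $z_0$, and an integer $n>\nu$. Replace the factor $e^{i\langle\omega,z-z_0\rangle}$ by its Taylor polynomial of degree $n-1$ when $|\omega|\le1/r$, and by zero otherwise. The resulting features span $O(1)$ dimensions, and their squared error is at most
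$$C\int\min\{1,(r|\omega|)^{2n}\}S(\omega)\,d\omega\le Cr^{2\nu}.$$
Subdivision gives $D(\mathcal Z,\eta)\le C(1+\rho^d\eta^{-d/\nu})$. For the additive kernel, a direct sum of univariate subspaces gives $D(\mathcal Z,\eta)\le C(1+\rho\eta^{-1/\nu})$.

Finally, suppose $k$ has $(p,0)$-decay and $\|\psi(z)-\psi(z')\|\le C|z-z'|^s$. If $\eta\ge C\rho^s$, then $D(\mathcal Z,\eta)\le1$. Otherwise $\rho^\alpha/\eta^2\ge c\eta^{\alpha/s-2}$. Thus (3) holds for $(p',\alpha)$ whenever $(2-\alpha/s)/(p'-1)\ge2/(p-1)$.

## Appendix B. Proof of Theorem 1 (Upper Bound)

For a positive semidefinite operator $A$, write $|x|_A=\langle x,Ax\rangle^{1/2}$. By (2), each uncertainty function is $z\mapsto|\psi(z)|_A$ for some $0\preceq A\preceq I$. We cover all such functions by describing their values with short bit strings. The decoder knows the vectors but not $A$.

### B.1 Two Description Lemmas

**Lemma 3 (Bounded Trace).** Fix $n$ vectors of norm at most $1$, and $0<\eta\le1$. For every $S\succeq0$ with $\operatorname{tr}S\le1$, their seminorms $|x|_S$ can be described within $\eta$ using $O(\eta^{-2}\log^2(2n))$ bits.

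*Proof.* Discard zero vectors and normalize the others. Compress $S$ to their span, which has dimension $m\le n$. For symmetric $G$, put
$$\Delta(G)=\operatorname{tr}(S\log S-SG-S+e^G).$$
Klein's inequality gives $\Delta\ge0$. Start at $G=-(\log m)I$, where $\Delta\le1+\log n$.

Suppose some vector $x$ has $|\sqrt s-\sqrt g|>\eta$, where $s=\langle x,Sx\rangle$ and $g=\langle x,e^Gx\rangle$. Put $s'=(\sqrt g\pm\eta)^2$, with the sign of $s-g$. Then $s'>0$ lies between $g$ and $s$. Add $w\,x\otimes x$ to $G$, where $w=\log(s'/g)$.

The Golden–Thompson inequality gives
$$\operatorname{tr}e^{G+w\,x\otimes x}\le\operatorname{tr}(e^Ge^{w\,x\otimes x})=\operatorname{tr}e^G+s'-g.$$
Since $ws\ge ws'$, the potential $\Delta$ decreases by at least
$$s'\log(s'/g)-s'+g\ge(\sqrt{s'}-\sqrt g)^2=\eta^2.$$
Here we used $\log(s'/g)\ge2(1-\sqrt{g/s'})$.

The process stops within $(1+\log n)/\eta^2$ steps, and $|x|_{e^G}$ is then accurate for every vector. The decoder can repeat each step from an index and a sign. ∎

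Below, $0<\epsilon\le1/2$, $\epsilon\le y\le\tau\le1$ and $L=\log(e/\epsilon)$.

**Lemma 4 (Small Values).** Let $Y$ be a set of at most $\epsilon^{-C}$ vectors of norm at most $C$. Suppose that, for every $\eta\in[\epsilon,y]$, they all lie within $C\eta$ of a subspace $E_\eta$ of dimension at most $C(\tau/\eta)^{1/\mu}$. For every $0\preceq A\preceq I$ with $\max_{x\in Y}|x|_A\le Cy$, these seminorms can be described within $O(\epsilon)$ using $O(L^4M/\epsilon^2)$ bits, where
$$M=\max_{\eta\in\{\epsilon,y\}}\eta^2(\tau/\eta)^{1/\mu}.$$

*Proof.* Let $y_j=2^{-j}y$ for $0\le j\le J$, where $\epsilon\le y_J<2\epsilon$. Let $\Pi_j$ project onto $F_j=E_{y_0}+\dots+E_{y_j}$. Then $D_j=\dim F_j\le C(\tau/y_j)^{1/\mu}$, so $y_j^2D_j\le CM$.

Start with $W_0=y^2I$ on $F_0$. While some $x\in Y$ has $\langle\Pi_0x,W_0^{-1}\Pi_0x\rangle>1$, add $\Pi_0x\otimes\Pi_0x$ to $W_0$. Each addition at least doubles the determinant, and no vector is added twice. There are therefore at most $D_0\log_2(1+C|Y|/y^2)=O(D_0L)$ additions. Recording them takes $O(D_0L^2)=O(L^2M/\epsilon^2)$ bits.

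Since $|\Pi_0x|_A\le|x|_A+Cy\le Cy$, the final operator satisfies $\operatorname{tr}(AW_0)\le CLM$. On $F_J$, define
$$W=W_0+\sum_{j=1}^Jy_j^2(\Pi_j-\Pi_{j-1}),\qquad S=W^{1/2}\Pi_JA\Pi_JW^{1/2}.$$
The decoder knows $W$, and $\operatorname{tr}S\le CLM$. Because $\|(\Pi_j-\Pi_{j-1})x\|\le Cy_j$, we also have $\|W^{-1/2}\Pi_Jx\|^2\le CL$ for all $x\in Y$.

After rescaling, Lemma 3 describes $|W^{-1/2}\Pi_Jx|_S=|\Pi_Jx|_A$ within $\epsilon$ using $O(L^4M/\epsilon^2)$ bits. Finally, $\|x-\Pi_Jx\|\le C\epsilon$. ∎

### B.2 Covering the Uncertainty Functions

Put $\tau=\max\{\rho^{\alpha/2},\epsilon\}$. For $\eta\le\tau$, Definition 1 supplies a subspace $E_\eta$ within $\eta$ of all features, with dimension at most $C(\tau/\eta)^{1/\mu}$.

If $\alpha=0$, project onto $E_\epsilon$ and round the entries of $A$ on this subspace to precision $\epsilon^2/\dim E_\epsilon$. This is the known argument. It gives error $2\epsilon$ with $O(\epsilon^{-2/\mu}L)$ bits.

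Now let $\alpha>0$. For any $y\le\tau$, the cube splits into at most $C(\tau/y)^{2d/\alpha}$ cells of side at most $y^{2/\alpha}$. The features of each cell lie within $y$ of a subspace of dimension at most $2C_0$. Taking $y=\epsilon/4$ and covering the unit balls of these subspaces shows that $\psi(\mathcal Z)$ has an $\epsilon$-net $X\subset\psi(\mathcal Z)$ of size at most $\epsilon^{-C}$. Every $|\cdot|_A$ is $1$-Lipschitz, so it suffices to describe its values on $X$.

**Step 1: the main parts.** Fix $y\in[\epsilon,\tau]$. We write each $x\in X$ as $u+v$, independently of $A$, in one of two ways.

*Globally,* let $u$ be the projection onto $E_y$. Rounding $A$ on $E_y$ describes every $|u|_A^2$ within $\epsilon^2$ using $O((\tau/y)^{2/\mu}L)$ bits.

*Locally,* assign each $x$ to a cell from which it arises, and let $\Pi$ project onto that cell's subspace. Among the projected points of the cell, choose a basis $\Pi x_1,\dots,\Pi x_n$ of their span with maximum volume. Here $n\le2C_0$. Cramer's rule gives $\Pi x=\sum_ic_i\Pi x_i$ with $|c_i|\le1$. Set $u=\sum_ic_ix_i$, so that $\|x-u\|\le(n+1)y$. Rounding the numbers $\langle x_i,Ax_j\rangle$ in every cell describes every $|u|_A^2$ within $\epsilon^2$ using $O((\tau/y)^{2d/\alpha}L)$ bits.

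The cheaper choice costs $O((\tau/y)^{1/(\mu\theta)}L)$ bits. In both cases, $\|u\|\le C$ and $\|v\|\le C_1y$. Moreover, $u$ and $v$ lie within $C\eta$ of $E_\eta+E_y$ for every $\eta\in[\epsilon,y]$.

**Step 2: the remainders.** The decoder now knows $m_x\ge0$ with $|m_x-|u|_A|\le\epsilon$. Put $C_2=2(C_1+1)$ and $t_x=C_2y/\max\{m_x,C_2y\}\in(0,1]$. The set
$$Y=\{v,\ v+t_xu:x\in X\}$$
is known to the decoder, and all its members have seminorm at most $Cy$. Lemma 4 describes their seminorms within $O(\epsilon)$, and hence their squares within $O(y\epsilon)$.

If $t_x=1$, this already describes $|x|_A$. Otherwise $m_x>C_2y$, so $|x|_A\ge m_x-\epsilon-C_1y\ge m_x/2$. The identity
$$|x|_A^2=(1-t_x)|u|_A^2+|v|_A^2+\frac{|v+t_xu|_A^2-|v|_A^2}{t_x}$$
then determines $|x|_A^2$ within $O(\epsilon m_x)$. The square root of the positive part of this estimate determines $|x|_A$ within $O(\epsilon)$.

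**Step 3: choosing $y$.** The total number of bits is at most
$$CL^4\Big[(\tau/y)^{\frac1{\mu\theta}}+(y/\epsilon)^2(\tau/y)^{\frac1\mu}+(\tau/\epsilon)^{\frac1\mu}\Big].$$
If $p\le2$, take $y=\tau$. Since $1/\mu\ge2$, the last term dominates.

If $p>2$, take $\tau/y=(\tau/\epsilon)^{\mu\theta\kappa}$. This is allowed because $\mu\theta\kappa\le1$. Since $2-(2\mu-1)\theta\kappa=\kappa$, the first two terms both equal $(\tau/\epsilon)^\kappa$, and the third is no larger.

Rescaling $\epsilon$ by a constant, we obtain in every case
$$\log\mathcal N(\epsilon,\mathbf b_T)\le C\big(1+(\rho^{\alpha/2}/\epsilon)^\kappa\big)\log^4(2+1/\epsilon).$$

To cover $\mathcal Q_h(R,B)$, approximate $b$ within $\epsilon/(4B)$ and $\beta$ within $\epsilon/4$. Project $f$ onto a subspace attaining $D(\mathcal Z,\epsilon/(4R))$, which changes its values by at most $\epsilon/4$. Then use an $\epsilon/4$-net of the radius-$R$ ball in that subspace. Truncation does not increase distances, so the theorem follows. ∎

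## Appendix C. Proof of Lemmas 1 (Packing) and 2 (Separation)

### C.1 Proof of Lemma 1

The singular values of a random $m'\times m$ sign matrix lie in $\sqrt m\pm(C\sqrt{m'}+t)$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Take $m'=\lfloor c_0m\rfloor$, with $c_0\le1/8$ sufficiently small. For large $m$, at least half of all sign matrices have the required singular values. Call these matrices good.

Fix a good $\Xi$. Let $\xi$ be a random sign vector, and let $g$ be a standard Gaussian vector in the row space of $\Xi$. Then
$$\mathbb E\,e^{\|(I-P_\Xi)\xi\|^2/4}=\mathbb E\,e^{\langle g,\xi\rangle/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}=2^{m'/2}.$$
For a random sign matrix $\Xi'$, Markov's inequality gives
$$\Pr\big(\|(I-P_\Xi)\Xi'^\top\|_F^2\ge mm'/2\big)\le2^{m'^2/2}e^{-mm'/8}\le e^{-mm'/16}.$$
If $\Xi'$ is good, then $I-P_{\Xi'}\succeq\Xi'^\top\Xi'/(4m)$. If it also lies outside the event above, then
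$$\operatorname{tr}\big(P_\Xi(I-P_{\Xi'})\big)\ge\|P_\Xi\Xi'^\top\|_F^2/(4m)\ge m'/8.$$
This trace is symmetric in $\Xi$ and $\Xi'$, because their ranks agree. Greedy selection yields at least $\frac12e^{mm'/16}$ matrices. ∎

### C.2 Proof of Lemma 2

Let $\Pi$ project onto $\mathcal H_Z$, and put $\Sigma=u\Pi u^*$. Then
$$x^\top\Sigma x=\sup\{\langle x,u(f)\rangle^2:f\in\mathcal H_Z,\ \|f\|\le1\}.$$
Define $\Sigma'$ in the same way from $Z'$. Property 2, with $w=P_\Xi x$, gives $\Sigma\succeq cy^2P_\Xi$. Property 1 gives $\Sigma'(I-P_{\Xi'})=0$. By Lemma 1,
$$\sqrt m\,\|\Sigma-\Sigma'\|_F\ge\operatorname{tr}\big((\Sigma-\Sigma')(I-P_{\Xi'})\big)\ge cy^2m.$$
Some entry of $\Sigma-\Sigma'$ therefore has magnitude at least $cy^2/\sqrt m$.

By property 3, $\Sigma_{ii}=b_Z^\circ(z_{ii})^2$, and for $i\ne j$,
$$2\Sigma_{ij}=b_Z^\circ(z_{ii})^2+b_Z^\circ(z_{jj})^2-b_Z^\circ(z_{ij})^2.$$
Hence the two squared uncertainties differ by at least $cy^2/\sqrt m$ at some test point. Both uncertainties are at most $Cy$ there, by property 1. Dividing by their sum proves the claim. ∎

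## Appendix D. Proof of Theorem 2 (Lower Bound)

In each case we construct designs whose functions $b_Z^\circ$ are pairwise $4\epsilon$-separated. Their sizes and stability constants are at most $\epsilon^{-C}$. By (4), polynomially many repetitions give $3\epsilon$-separated members of $\mathbf b_T$. An $\epsilon$-ball contains at most one of these.

### D.1 The Additive Matérn Kernel

We use the notation of Section 3.2. Constants belong to the univariate space. Thus $\|f_i\|\le C\|f\|$, and prescribed components $f(0),f_1,f_2,f_3$ are attained with norm at most $C(|f(0)|+\sum_i\|f_i\|)$.

**The circuit.** Fix $\Xi\in\mathcal X_m$ and put $n=\lceil(2\nu+2)\log_2m\rceil$.

1. Create input nodes $t_1,\dots,t_m$, and define $u_i(f)=f_1(t_i)$.
2. Attach a chain of $n$ halving nodes to each input. Its last value is $2^{-n}u_i$.
3. Use $m$ subtraction nodes to form the values $-2^{-n}u_i$.
4. For each row $l$, use $m$ subtraction nodes to form the successive partial sums of $2^{-n}\sum_i\Xi_{li}u_i$.
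5. For the last node $t$ of each row, add the output point $(t,0,0)$ to the design.

**The placement.** Let $r=1/(m(n+1)+1)$. Put zero nodes at $r,2r,\dots,1$. Put the $m(n+1)$ input and halving nodes at the midpoints of distinct grid intervals. Space the at most $m^2$ subtraction nodes equally in the middle third of the remaining interval.

Each input or halving node is at least $r/2$ from all other nodes and from $0$. All nodes, together with $0$, are at least $r'=r/(3m^2)$ apart. The positions do not depend on $\Xi$.

**Realization at scale $y=r^\nu$.** For $f\in\mathcal H_Z$, the output points force $\Xi u(f)=0$. Since $f_1$ vanishes on the grid, (M2) gives $|u_i(f)|\le Cr^\nu\|f\|$. This is property 1. Property 3 holds with $z_{ii}=(t_i,0,0)$ and $z_{ij}=(t_i,t_j,0)$.

For property 2, evaluate the circuit at $w\in\ker\Xi$, with $f(0)=0$. The prescribed values at input and halving nodes have Euclidean norm at most $C\|w\|$. The at most $3m^2$ values at subtraction nodes each have magnitude at most $2^{-n}\sqrt m\|w\|$.

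Interpolate the first group by bumps of width $r/2$, and the second by bumps of width $r'$. Each bump vanishes at $0$ and at all other nodes. The resulting $f$ lies in $\mathcal H_Z$ and has $u(f)=w$. By (M1),
$$\|f\|\le Cr^{-\nu}\big(1+2^{-n}m^{2\nu+3/2}\big)\|w\|\le C\|w\|/y.$$

**Stability.** Prescribe values $\zeta$ on $Z$. The value at the origin fixes $f(0)$. For any choice of inputs $u$, the equations of each node can be solved in order. The solution differs from the homogeneous one by an amount independent of $u$. This amount is $O(\|\zeta\|_\infty)$ along the halving chains and $O(m\|\zeta\|_\infty)$ along the partial sums.

The output equations thus become $2^{-n}\Xi u=\zeta'$, where $\|\zeta'\|_\infty\le Cm\|\zeta\|_\infty$. By Lemma 1, they have a solution of norm at most $m^C\|\zeta\|$. Interpolation by bumps of width $r'$ shows that $Z$ is $m^C$-stable.

Lemma 2 now gives $e^{cm^2}$ designs with separation at least $cm^{-\nu-1/2}(\log m)^{-\nu}$. Taking the largest $m$ for which this is at least $4\epsilon$ proves (a). ∎

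### D.2 All Parameters with $\alpha>0$

Let $\vartheta=\theta$ if $p>2$, and $\vartheta=1$ otherwise. Then
$$\tfrac12\le\vartheta\le1,\qquad d\vartheta\ge\frac\alpha{2\mu},\qquad\frac1\kappa=\mu\vartheta+\frac{1-\vartheta}2.$$

For each sufficiently large integer $\ell$, place two cubes of side $s_\ell=c\ell^{-2}$ in $[0,1]^d$. We call them the test cube and the observation cube. Arrange that each is at supremum distance at least $s_\ell$ from all the other cubes, which is possible because $\sum_\ell s_\ell$ is small. Divide each into $N=2^{d\ell}$ dyadic cells, and put
$$\omega=\tfrac12\ell^{-2\mu}s_\ell^{\alpha/2},\qquad y=\omega N^{-\mu\vartheta},\qquad y'=\omega N^{-\mu}.$$

**The kernel.** A cell has an address of $d\ell$ bits, ordered from coarse to fine. Split the positions into sets $G,I,J$, with $|I|=|J|\ge\log_2m_0$. Do this so that, for every $n$, each of $I$ and $J$ contains $(1-\vartheta)n+O(1)$ of the last $n$ positions. Such a split is obtained by marking positions evenly with density $2(1-\vartheta)$, assigning them alternately, and adjusting $O(1)$ positions.

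The three groups of bits label a cell by $(g,i,j)$. Here $i,j\le m=2^{|I|}\asymp N^{1-\vartheta}$, and there are $N/m^2$ values of $g$.

Take orthonormal vectors $e_{gi}$ and $e'_{gli}$, $l\le m'$, using new vectors for every $\ell$. Assign to the test cell $(g,i,j)$ the vector $y(e_{gi}-e_{gj})$ if $i\ne j$, and $ye_{gi}$ if $i=j$. Assign to distinct observation cells the vectors
$$y'\big(e'_{gli}\pm m^{-1/2}e_{gi}\big),\qquad y'm^{-1/2}\sum_ie'_{gli}.$$
There are fewer than $N$ of these, because $m'\le m/8$.

On each assigned cell, let $\psi$ be its vector times a continuous $[0,1]$-valued bump that equals $1$ at the center and $0$ on the boundary. Set $\psi=0$ elsewhere. Then $\|\psi\|\le1$, and $\psi$ is continuous because the amplitudes tend to zero.

**Decay.** A dyadic subcube containing $q$ test cells involves $O(q^\vartheta)$ pairs $(g,i)$ and $O(q^\vartheta)$ pairs $(g,j)$. Its features therefore span $O(q^\vartheta)$ dimensions. A subcube with $q$ observation cells spans at most $q$ dimensions. Write $\vartheta'=\vartheta$ for a test cube and $\vartheta'=1$ for an observation cube.

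Let $\mathcal Z$ have side $\rho$, and put $t=\min\{1,\rho/s_\ell\}$. Its intersection with one of our cubes is covered by $2^d$ dyadic subcubes with at most $C(1+t^dN)$ cells each. It thus contributes at most $C(1+t^{d\vartheta'}N^{\vartheta'})$ dimensions to $D(\mathcal Z,\eta)$. It contributes none unless $\eta<2\omega N^{-\mu\vartheta'}$, and in that case
$$t^{d\vartheta'}N^{\vartheta'}\le(\rho/s_\ell)^{\frac\alpha{2\mu}}(2\omega/\eta)^{\frac1\mu}=\ell^{-2}\big(\rho^{\alpha/2}/\eta\big)^{\frac1\mu}.$$
If $\mathcal Z$ meets only one of our cubes, (3) follows. Otherwise $t=1$ for every cube that it meets, so each additive $1$ is absorbed by $N^{\vartheta'}$. Summing over $\ell$ again gives (3).

**The designs.** Fix $\ell$, and choose $\Xi^g\in\mathcal X_m$ for every $g$. Observe the centers carrying the vectors $y'(e'_{gli}-\Xi^g_{li}m^{-1/2}e_{gi})$ and $y'm^{-1/2}\sum_ie'_{gli}$. Write $f_{gi}=\langle f,e_{gi}\rangle$ and $f'_{gli}=\langle f,e'_{gli}\rangle$. Then $f\in\mathcal H_Z$ exactly when
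$$f'_{gli}=m^{-1/2}\Xi^g_{li}f_{gi}\quad\text{and}\quad\Xi^gf_g=0\qquad\text{for all }g,l,i.$$
In that case $\sum_{l,i}(f'_{gli})^2=(m'/m)\|f_g\|^2$. For each $g$, the design therefore realizes $\Xi^g$ at scale $y$, with $u(f)=yf_g$ and the centers of the cells $(g,i,j)$ as test points.

For prescribed values $\zeta$ on $Z$, eliminating $f'$ leaves equations $\Xi^gf_g=\zeta'_g$ with $\|\zeta'\|\le N^C\|\zeta\|$. Lemma 1 shows that $Z$ is $N^C$-stable.

There are at least $(e^{cm^2})^{N/m^2}=e^{cN}$ choices. Any two differ at some $g$, so Lemma 2 separates them by $cy/\sqrt m\ge c\omega N^{-1/\kappa}$. Since $\omega\ge(\log N)^{-C}$, taking the largest $\ell$ for which this bound is at least $4\epsilon$ proves (b). ∎

### D.3 The Case $\alpha=0$

We use functions of the first coordinate. For each $m=2^j$, $j\ge0$, define $m$ functions $\phi_{ji}$ as follows.

On $[0,1/2]$, the $\phi_{ji}$ are distinct members of $\{\sin(2\pi nz):n\ge1\}$. In $[1/2,1]$, choose disjoint intervals $I_j$. Divide $I_j$ into $2^m$ equal pieces, indexed by $\xi\in\{\pm1\}^m$. On piece $\xi$, let $\phi_{ji}$ be $\xi_i$ times the tent function of height $1$, with peak $z_\xi$. Set $\phi_{ji}=0$ on the rest of $[1/2,1]$.

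These functions are continuous, orthogonal and bounded by $1$. Their $L^2$ norms lie in $[1/2,1]$. For a small normalizing constant $c_1$, the kernel
$$k(z,z')=c_1^2\sum_j2^{-jp}\sum_i\phi_{ji}(z)\phi_{ji}(z')$$
has the stated eigenvalues, and its normalized eigenfeatures are bounded by $2$. In particular, it has $(p,0)$-decay.

For $\Xi\in\mathcal X_m$, observe the peaks indexed by its rows. This design is $m^C$-stable by Lemma 1, and $b_Z^\circ(z_\xi)=c_1m^{-p/2}\|P_\Xi\xi\|$. For $\Xi'\ne\Xi$,
$$\|P_\Xi\Xi'^\top\|_F^2\ge\tfrac m4\operatorname{tr}\big(P_\Xi(I-P_{\Xi'})\big)\ge cm^2.$$
Some row $\xi$ of $\Xi'$ thus has $\|P_\Xi\xi\|\ge c\sqrt m$, while $P_{\Xi'}\xi=0$. We obtain $e^{cm^2}$ designs separated by $cm^{-\mu}$. Taking $m\asymp\epsilon^{-1/\mu}$ proves (c). ∎

### D.4 The Isotropic Matérn Kernel

Use all subsets of a grid of spacing $r$ as designs. By (M1), they are $Cr^{-\nu}$-stable. The function $b_Z^\circ$ is zero at chosen grid points and at least $cr^\nu$ at the others. Taking $r\asymp\epsilon^{1/\nu}$ proves (d). ∎

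## Appendix E. Proof of Theorem 3 (Confidence Intervals) and Corollary 1 (Regret)

### E.1 Proof of Theorem 3(a)

Let $\Lambda_t$ be the operator associated with the first $t$ inputs. For bounded measurable $g$, define the seminorm
$$M_t(g)=\Big|\lambda^{-1}\sum_{i\le t}\big(g(s_i')-[P_hg](z_i)\big)\psi(z_i)\Big|_{\Lambda_t^{-1}}.$$
For $f=r_h+[P_hV]$, the formula for the predictor gives

$$
|\widehat Q_V^t-f|_{\Lambda_t}\le\|f\|+M_t(V)/\lambda.\tag{6}
$$

Always $M_t(g)\le2\sqrt T\|g\|_\infty$. For fixed $g$, the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2013; Whitehouse et al., 2023, Theorem 1) states that, with probability at least $1-\delta'$,

$$
\max_{t\le T}M_t(g)\le\|g\|_\infty\sqrt{2\gamma+2\log(1/\delta')}.\tag{7}
$$

Put $x=B/H\ge1$, $L=\log(2Tx/\delta)$, $J=\lceil\log_2T\rceil$ and $\epsilon_j=2^{-j}H$. Maximizing over actions does not increase supremum distances. Theorem 1 therefore supplies $\epsilon_j$-nets $\mathcal C_j\subset\mathcal V(B)$, $j\le J$, with $\mathcal C_0=\{0\}$ and
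$$\log|\mathcal C_j|\le CL^4(2^jx)^\kappa.$$

For $1\le j\le J$, apply (7) to all differences between members of $\mathcal C_j$ and $\mathcal C_{j-1}$, with $\delta'=\delta/(J|\mathcal C_j||\mathcal C_{j-1}|)$. Every $V\in\mathcal V(B)$ is a sum of such differences, of norms at most $3\epsilon_j$, and a remainder of norm at most $\epsilon_J$. With probability at least $1-\delta$,
$$\sup_{t,V}M_t(V)\le2H+C\sum_{j=1}^J\epsilon_j\Big(\sqrt\gamma+L^2(2^jx)^{\kappa/2}\Big)\le CH\big(\sqrt\gamma+L^2x^{\kappa/2}\big).$$
The last step uses $\kappa<2$.

By (6), the Cauchy–Schwarz inequality and $\Lambda_t\succeq I$, both (5) and $\|\widehat Q_V^t\|\le B$ hold once
$$x\ge C\big(1+\sqrt\gamma/\lambda+L^2x^{\kappa/2}\big).$$
The stated choice of $B$ satisfies this inequality. ∎

### E.2 Proof of Theorem 3(b)

Take $\mathcal S=[0,1]^d$, one action, $H=2$, $h=1$, zero rewards and uniformly distributed next states. Every $[P_hV]$ is constant, so Assumption 1 holds. Let all inputs equal one point $z_0$. Then $\gamma\le\frac12\log(1+T/\lambda^2)$ and $b^t(z_0)\le\lambda/\sqrt t$.

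Let $Z$ consist of the first $t$ observed next states, each repeated $n$ times. At these states, $b_Z\le\lambda/\sqrt n$. At least half of the cube is at distance at least $ct^{-1/d}$ from all of them. On that half, (M1) gives $b_Z\ge b_Z^\circ\ge c_1t^{-\nu/d}$.

Choose $n=\lceil(4\lambda/c_1)^2t^{2\nu/d}\rceil$ and $t=\lfloor cT^{1/p}\rfloor$, with $c$ small enough that $tn\le T$. Set
$$\beta=\min\{B,t^{\nu/d}/c_1\},\qquad V=\min\{\beta b_Z,1\}\in\mathcal V(B).$$
The predictor at $z_0$ is at most the average response. For every outcome, therefore,
$$[P_1V](z_0)-\widehat Q_V^t(z_0)\ge\beta\Big(\frac{c_1}2t^{-\nu/d}-\frac\lambda{\sqrt n}\Big)\ge\frac{c_1}4\beta t^{-\nu/d}.$$
Admissibility requires this to be at most $B\lambda/\sqrt t$. Since $\nu/d<1/2$, the case $\beta=B$ is impossible for large $t$. In the other case, $B\ge\sqrt t/(4\lambda)\ge cT^{1/(2p)}$. ∎

Theorem 1 of Vakili and Olkhovskaya also permits an additive error, which is at most $B\lambda/(3\sqrt t)$. Including it changes only the constants in this argument.

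### E.3 Proof of Corollary 1

Work on the event of Theorem 3(a) for all $h$. Its norm bound shows, by backward induction, that $Q_h^t\in\mathcal Q_h(B,B)$. Thus (5) applies to $V_{h+1}^t$ and gives
$$0\le Q_h^t-r_h-[P_hV_{h+1}^t]\le2Bb_h^t.$$

The left inequality implies $V_1^t\ge V_1^\star$. Unrolling the right inequality along each episode, and applying the Azuma–Hoeffding inequality with failure probability $\delta/2$, gives
$$\mathcal R(T)\le2B\sum_{t,h}b_h^t(z_h^t)+C\sqrt{H^3T\log(2/\delta)}.$$

Write $\Gamma=\Gamma(T;[0,1]^d)$. The matrix determinant lemma gives $\sum_t\log(1+\lambda^{-2}b_h^t(z_h^t)^2)\le2\Gamma$. Since $\lambda\ge1$, it follows that $\sum_tb_h^t(z_h^t)^2\le4\lambda^2\Gamma$. By the Cauchy–Schwarz inequality,
$$\mathcal R(T)=\tilde O\Big(H^2(\lambda+\sqrt\Gamma)\sqrt{\Gamma T}+\sqrt{H^3T}\Big).$$

Finally, split the kernel into a part of rank $D([0,1]^d,\eta)$ and a part with diagonal at most $\eta^2$. As in Vakili et al. (2021), this gives
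$$2\Gamma\le D([0,1]^d,\eta)\log(1+T/\lambda^2)+T\eta^2/\lambda^2.$$
Optimizing $\eta$ gives $\Gamma=\tilde O(1+(T/\lambda^2)^{1/p})$. Substituting the two values of $\lambda$ proves the corollary. ∎
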